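# DATA-DRIVEN SPLINE ESTIMATORS FOR A PARTIALLY LINEAR MODEL WITH AN INTEGRATED COVARIATE

Claude

*Autonomous unpublished manuscript*

Chen and Shiau proved that the partial regression and two-stage spline estimators stay efficient under generalized cross validation (GCV) or Mallows' $C_L$ when the covariate is a smooth trend plus independent noise. We replace that noise by a random walk or, more generally, by a Gaussian process integrated of order $d$, where $1/2<d\le m$ and $m$ is the order of the penalty. There is one covariate, the design is equally spaced and the errors are normal. For a nonparametric component $g\in W_2^m$, the two-stage estimator converges to $4m/(4m+1-2d)$ times the true coefficient. Partial regression behaves much better. For every continuous $g$ other than a polynomial of degree less than $m$, its $t$ statistic is asymptotically a scale mixture of normals whose variance is bounded by an explicit constant. When $d=m$ the constant is $4m/(2m+1)$, and it is sharp on every $W_2^m$ ball of such functions. For cubic splines, the critical value 2.51 gives an asymptotically valid 95% interval, uniformly on compact sets of such functions. Its length adapts, at the minimax rate, to every Sobolev smoothness $a\in[1,m]$ with $a>d-1$.

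## 1. Introduction

This paper concerns three spline estimators of the coefficient $\beta$ in the model

$$y_i=x_i\beta+g(t_i)+e_i,\qquad t_i=(2i-1)/2n,\quad i=1,\dots,n,\tag{1}$$

when the covariate varies continuously but irregularly with $t$ and the amount of smoothing is selected from the data. Let $S=S_\lambda$ be the matrix of the smoothing spline that minimizes $n^{-1}\sum\{y_i-\phi(t_i)\}^2+\lambda\int_0^1(\phi^{(m)})^2$, and put $M=I-S$. The estimators are as follows.

(i) The *two-stage estimator* of Chen and Shiau (1991), with one smoothing parameter for both stages, is $\hat\beta_0=x^TM^2y/x^TM^3x$. Its residual vector is $M(y-Mx\hat\beta_0)$.

(ii) The *partial regression estimator* of Denby (1986) and Speckman (1988) is $\hat\beta_1=x^TM^2y/x^TM^2x$. Its residual vector is $M(y-x\hat\beta_1)$.

(iii) The *partial spline estimator* [see Engle, Granger, Rice and Weiss (1986)] is $\hat\beta_2=x^TMy/x^TMx$. Its residual vector is $M(y-x\hat\beta_2)$.

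The standard theory takes $x_i=h(t_i)+z_i$ with $h$ smooth and the $z_i$ independent. Rice (1986) found that (iii) may then require undersmoothing. Chen and Shiau (1994) showed that (i) and (ii), tuned by GCV or $C_L$, have the same efficient normal limit. They obtained this limit for (iii) too when $h$ is a polynomial of degree less than $m$. Dupont, Wood and Augustin (2022) brought the two-stage method into spatial statistics under the name spatial+, again with independent $z_i$.

In all of this work, nearly all the information about $\beta$ lies at frequencies that the smoother leaves alone. That is why the estimators agree. A covariate such as a price or a cumulative exposure may instead resemble a Brownian path. Its usable information then lies at the very frequencies where GCV places the cutoff, and where the part of $g$ missed by the smoother can be as strong as the noise.

**QUESTION.** *Which of the three data-driven estimators still works for such a covariate, and how much damage can be done by the part of $g$ that GCV decides to ignore?*

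Only partial regression survives. For cubic splines and a random walk, the two-stage estimator converges to $8\beta/7$ (Theorem 4). The partial spline interval can have coverage tending to zero, even with $h=0$ (Theorem 5). For partial regression, the damage is a variance inflation with a bound that does not depend on $g$ (Theorem 1). For cubic splines the worst inflation lies between 1.60 and 1.63, and it is exactly $8/5$ for a twice integrated covariate (Theorem 2). The estimator also attains the minimax rate, now slower than $n^{-1/2}$, without knowledge of the smoothness of $g$ (Theorem 3). The assumptions are given in Section 2.

The closest earlier results known to us concern consistency. Gilbert, Ogburn and Datta (2025) establish it for several spatial estimators when the covariate has a nonspatial component. Datta and Stein (2025) dispense with that component and determine when the slope between two Gaussian fields can be estimated consistently, using differences of the data. We know of no limit theory for cross-validated estimators with an integrated covariate.

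The idea that optimal smoothing fixes the ratio of bias to standard deviation appears in Nychka (1988). Armstrong and Kolesár (2020) use it to obtain enlarged critical values for a specified smoothness class. Here no smoothness class is specified. The bound comes from an inequality satisfied by the data at a minimum of the criterion (Proposition 3). The resulting adaptive intervals do not contradict Low (1997), because coverage is averaged over the covariate.

## 2. Selection rules and main results

For a linear fit with residual sum of squares RSS and hat matrix $A$, the criteria of Mallows (1973) and Craven and Wahba (1979) are, after multiplication by $n$,

$$\mathrm{RSS}+2\sigma^2\operatorname{tr}A\qquad\text{and}\qquad \mathrm{RSS}/(1-n^{-1}\operatorname{tr}A)^2.$$

Each estimator is evaluated at a minimizer $\hat\lambda$ of its own criterion over

$$\Lambda=[\lambda_1,\lambda_2]=[n^{-2m},n^{-\delta}],\qquad 0<\delta<2m/(4m+1).$$

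The upper limit is that of Chen and Shiau (1994). The lower limit is smaller than theirs because $g$ may be rough. Every result below holds for both criteria. With $\hat\sigma^2=\mathrm{RSS}/(n-\operatorname{tr}A)$, the usual standard errors and $t$ statistics are

$$\hat s_1=\frac{\hat\sigma\|M^2x\|}{x^TM^2x},\qquad \hat s_2=\frac{\hat\sigma\|Mx\|}{x^TMx},\qquad T_j=\frac{\hat\beta_j-\beta}{\hat s_j}.$$

The following conditions are in force throughout.

**(A1)** $x_i=h(t_i)+n^{1/2-d}z_i$ with $1/2<d\le m$. The sequence $z$ is centered Gaussian, with $Ez_i^2=O(i^{2d-1})$. Its $m$th differences are stationary with spectral density $(2\pi)^{-1}|1-e^{i\omega}|^{2m}f(\omega)$. The function $|\omega|^{2d}f(\omega)$ is bounded away from zero and infinity on $[-\pi,\pi]$ and has a limit at zero.

**(A2)** $h\in W_2^m$, and $g$ and $h$ are nonrandom.

**(A3)** The $e_i$ are independent $N(0,\sigma^2)$ variables, independent of $z$.

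Condition (A1) covers the random walk ($d=1$), sampled fractional Brownian motion with Hurst index $d-1/2$, and their repeated sums up to order $m$. The factor $n^{1/2-d}$ keeps $x_i$ of order one. No boundary conditions are imposed on $g$ or $h$.

Put $\eta=1/(2m)$ and $\gamma=d/m$, so that $\eta<\gamma\le1$, and define

$$\kappa_0=\frac{4m}{2m+1},\qquad \kappa=1+\frac{2m-1}{2m+1}\cdot\frac{6\,\Gamma(3+\eta)}{\Gamma(3+\gamma)\,\Gamma(4-\gamma+\eta)}.$$

Call a set $\mathcal G$ *regular* if it is compact in $C[0,1]$ and contains no polynomial of degree less than $m$. Any single continuous function other than such a polynomial forms a regular set. Balls below are closed and have positive radius.

**THEOREM 1.** *Let $\mathcal G$ be regular. For any sequences $g_n\in\mathcal G$ and $\beta_n\in\mathbb R$,*

$$T_1=v_n^{1/2}\zeta_n+o_p(1),\qquad 1-o_p(1)\le v_n\le\kappa+o_p(1),$$

*where $\zeta_n$ is standard normal and independent of $v_n$. Hence, for $q>0$,*

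$$\liminf_n\ \inf_{g\in\mathcal G,\ \beta\in\mathbb R}P(|T_1|\le q)\ge2\Phi(q/\sqrt\kappa)-1.$$

**THEOREM 2.** *If $\mathcal G$ is a regular ball of $W_2^m$, then*

$$\limsup_n\ \inf_{g\in\mathcal G}P(|T_1|\le q)\le2\Phi(q/\sqrt{\kappa_0})-1.$$

When $d=m$ we have $\kappa=\kappa_0$, so the limiting worst coverage is determined exactly. When $d<m$ a gap remains, which we have not closed. For cubic splines it is small. By log-convexity of $\Gamma$, the constant $\kappa$ is largest at $\gamma=5/8$, where it is less than 1.628, while $\kappa_0=1.6$. Thus for every $d\in(1/2,2]$, the nominal 95% interval has worst asymptotic coverage between 87.5% and 87.9%. The interval $\hat\beta_1\pm2.51\hat s_1$ restores the level without knowledge of $d$, and the critical value 2.47 does not.

**THEOREM 3.** *Let $1\le a\le m$ and $a>d-1$. Let $\mathcal G$ be a regular ball of $W_2^a$, and put $r_n=n^{-(a+1-d)/(2a+1)}$. Then $\hat s_1$ and $\hat\beta_1-\beta$ are $O_p(r_n)$, uniformly over $g\in\mathcal G$ and $\beta$. Conversely, there is $c>0$ such that, for large $n$, every estimator $\check\beta$ satisfies*

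$$\sup_{g\in\mathcal G,\ \beta\in\mathbb R}P(|\check\beta-\beta|\ge cr_n)\ge1/4.$$

The other two estimators fail.

**THEOREM 4.** *For fixed $g\in W_2^m$ and $\beta$, we have $\hat\beta_0\to4m\beta/(4m+1-2d)$ in probability.*

**THEOREM 5.** *Suppose that $g^{(m)}\in C_c^\infty(0,1)$ is not identically zero. Then $|T_2|\to\infty$ in probability, and $n^{(2m+1-2d)/(4m+2-2d)}|\hat\beta_2-\beta|$ is bounded away from zero in probability.*

For the proofs, rescale so that $\sigma=1$ and the limit in (A1) equals 1. A function and its vector of values at the $t_i$ share a symbol. The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. Write $S=(I+\lambda K)^{-1}$. Let $\mathcal V$ be the range of $K$, which is the orthogonal complement of the polynomials of degree less than $m$, and let $G$ be the Moore–Penrose inverse of $K$. On $\mathcal V$,

$$G^\gamma=\lambda^\gamma M^{-\gamma}S^\gamma.\tag{2}$$

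Let $Z$ be the projection of $n^{1/2-d}z$ on $\mathcal V$, and let $\Omega$ be its covariance matrix. Set

$$N=\lambda^{-\eta},\quad J=n\lambda^\gamma N=nN^{1-2d},\quad \tau=\operatorname{tr}S,\quad L=\log^2n,\quad c_{i,j}=\frac\eta\pi \mathrm B(i+\eta,j-\eta),$$

where $\mathrm B$ is the beta function. On $\Lambda$, the quantity $N$ ranges from $N_2=n^{\delta\eta}$ to $n$, so it dominates every power of $L$. We write $\Lambda'$ for any set $\{\lambda\in\Lambda:N\le\epsilon_nn\}$ with $\epsilon_n\to0$.

**LEMMA 1.** *The following bounds are uniform in $\lambda$.*

(a) *For $i\ge0$ and $j>\eta$, $\operatorname{tr}M^iS^j$ is at most $CN$ on $(0,\lambda_2]$, is at least $cN$ on $\Lambda$, and equals $(c_{i,j}+o(1))N$ on $\Lambda'$.*

(b) *$cnG\le\Omega\le CnG^\gamma$. Also, $\Omega\le(1+\epsilon)nG^\gamma+C_\epsilon n^{1-2d}I$ for each $\epsilon>0$.*

(c) *For $j=1,\dots,4$, $x^TM^jx=(1+o_p(1))\operatorname{tr}M^j\Omega$ and $\operatorname{tr}M^j\Omega\asymp J$ on $\Lambda$. On $\Lambda'$, $\operatorname{tr}M^j\Omega=(c_{j-\gamma,\gamma}+o(1))J$.*

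(d) *For fixed $\phi\in W_2^m$, $\|M\phi\|^2\le\phi^TM^2S^{-1}\phi=o(n\lambda)$ on $\Lambda$.*

**LEMMA 2.** *Let $\xi$ be standard normal in $\mathbb R^n$. Let the vectors $w$ and matrices $B$ be indexed by a box of fixed dimension. Suppose that their norms, their Lipschitz constants and the sides of the box are bounded by a power of $n$. Then w.h.p., simultaneously over the box,*

$$|w^T\xi|\le L\|w\|,\qquad|\xi^TB\xi-\operatorname{tr}B|\le L\|B\|_F,$$

$$\|w+B\xi\|^2\ge\|B\|_F^2-2L^2\|B\|\,\|B\|_F,\tag{3}$$

*up to additive errors smaller than any prescribed power of $n^{-1}$.*

These additive errors are negligible in every application and will be omitted.

The proof of Theorem 1 has three steps. We bound the selected $N$, show that the covariate has almost no influence on the selection, and then exploit the minimizing property. Put $U=g+e$ and $Q=\|MU\|^2$. Let $\Psi$ be the criterion for the *covariate-free* fit $SU$. Let $\tilde\lambda$ be a minimizer of $\Psi$ over $\Lambda$ that depends on $U$ only. Hats, tildes and stars indicate evaluation at $\hat\lambda$, $\tilde\lambda$ and $\lambda_*$.

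Each of the four residual vectors has the form $Me+b_\lambda$, where

$$b_\lambda=\begin{cases}Mg&\text{for the covariate-free fit},\\ Mg+\beta Mx-\hat\beta_0M^2x&\text{for (i)},\\ Mg-(\hat\beta_j-\beta)Mx&\text{for (ii) and (iii)}.\end{cases}$$

**PROPOSITION 1.** *Suppose that $\sup|g|$ is bounded, and in case (i) that $\beta$ is bounded. For each of the four fits and any nonrandom $\lambda_*\in\Lambda$, the selected $\lambda$ satisfies*

$$N+\|b_\lambda\|^2\le C(N_*+\|b_{\lambda_*}\|^2)\quad\text{w.h.p.}$$

*If the right side is $o_p(n)$, the corresponding variance estimate tends to 1 in probability.*

**PROPOSITION 2.** *Put $W=U^TM^2S^\gamma U$. For partial regression under the conditions of Theorem 1, $\hat N$ and $\tilde N$ are $o_p(n)$, and both $\hat\sigma$ and $\hat\lambda/\tilde\lambda$ tend to 1 in probability. Moreover, w.h.p. $W\le CN$ at $\hat\lambda$ and at $\tilde\lambda$.*

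**PROPOSITION 3.** *Under the conditions of Theorem 1, at $\lambda=\tilde\lambda$,*

$$U^TM^3S^\gamma U\le(\kappa_0+o_p(1))\,c_{3,\gamma}N.$$

PROOF OF THEOREM 1. We have $T_1=x^T\hat M^2U/(\hat\sigma\|\hat M^2x\|)$. By the Cauchy–Schwarz inequality, Lemma 1(d) and Proposition 2,

$$(h^T\hat M^2U)^2\le(h^T\hat M^2\hat S^{-1}h)\,\hat W=o_p(\hat J).$$

The derivative of $Z^TM^2U$ in $\log\lambda$ is $2Z^TM^2SU$. By (2) and Lemma 1(b), its variance given $U$ is at most $Cn\lambda^\gamma W$. W.h.p. this is at most $C\tilde J$ for all $\lambda$ within a factor 2 of $\tilde\lambda$. The oscillation of $Z^TM^2U$ over $|\log(\lambda/\tilde\lambda)|\le\epsilon$ therefore has conditional mean at most $C\epsilon\tilde J^{1/2}$. Proposition 2 and Lemma 1(c) now give

$$T_1=\frac{Z^T\tilde M^2U}{(\operatorname{tr}\tilde M^4\Omega)^{1/2}}+o_p(1).$$

Given $U$, the fraction is exactly centered normal, with variance

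$$v_n=U^T\tilde M^2\Omega\tilde M^2U\big/\operatorname{tr}\tilde M^4\Omega.$$

Apply (3) with $B=\Omega^{1/2}M^2$, for which $\|B\|/\|B\|_F=O(N^{-1/2})$. This gives $v_n\ge1-o_p(1)$.

For the upper bound, Lemma 1(b) gives

$$U^TM^2\Omega M^2U\le(1+\epsilon)n\lambda^\gamma\,U^TM^{4-\gamma}S^\gamma U+C_\epsilon n^{1-2d}\|U\|^2.$$

The last term is $O_p(n^{2-2d})=o_p(\tilde J)$. Apply (3) once more, with $B^2=(M^3-M^{4-\gamma})S^\gamma$, and subtract the result from Proposition 3. At $\tilde\lambda$ we obtain

$$U^TM^{4-\gamma}S^\gamma U\le\{(\kappa_0-1)c_{3,\gamma}+c_{4-\gamma,\gamma}+o_p(1)\}N.$$

Hence $v_n\le1+(\kappa_0-1)c_{3,\gamma}/c_{4-\gamma,\gamma}+o_p(1)=\kappa+o_p(1)$. □

## 3. Technical lemmas

The matrices $\Omega$ and $S$ need not commute. We compare them by viewing both on the integer lattice.

Let $D$ be the $(n-m)\times n$ matrix of $m$th differences. An $m$th difference is the integral of the $m$th derivative against a cardinal B-spline. This gives the classical formula $K=n^{2m}D^TR^{-1}D$, where $R$ is the Gram matrix of these B-splines. The matrix $R$ is Toeplitz with symbol

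$$r(\omega)=|1-e^{i\omega}|^{2m}\alpha(\omega),\qquad\alpha(\omega)=\sum_{j\in\mathbb Z}(\omega+2\pi j)^{-2m}.$$

Here $r$ is a trigonometric polynomial of degree $m-1$ with $0<r\le1$. We also use the standard bound $\phi^TK\phi\le n\int(\phi^{(m)})^2$.

Extend $v=D^Tw\in\mathcal V$ by zero to $\mathbb Z$, and let $\mathcal Fv$ be its Fourier transform. Then

$$v^TGv=n^{-2m}w^TRw=\frac{n^{-2m}}{2\pi}\int\alpha|\mathcal Fv|^2,\qquad v^T\Omega v=\frac{n^{1-2d}}{2\pi}\int f|\mathcal Fv|^2.\tag{4}$$

Define $\Omega_0$ on $\mathcal V$ by $v^T\Omega_0v=(2\pi)^{-1}n^{-2d}\int\alpha^\gamma|\mathcal Fv|^2$. Let $\rho_1\le\dots\le\rho_n$ be the eigenvalues of $K$. A subscript $k$ on a vector will denote its coordinate in the corresponding orthonormal eigenbasis [Demmler and Reinsch (1975)].

**LEMMA 3.** (a) *$\rho_k\asymp k^{2m}$ for $m<k\le n$, and $\rho_k\sim(\pi k)^{2m}$ when $k\to\infty$ and $k/n\to0$.*

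(b) *If $\phi^{(m)}\in C_c^\infty(0,1)$, then $\|K\phi\|^2=O(n)$.*

**LEMMA 4.** *$\Omega_0\le G^\gamma$ and $\operatorname{tr}M(G^\gamma-\Omega_0)\le C\lambda^\gamma$.*

Lemmas 2–4 are proved in Section 7.

PROOF OF LEMMA 1. Part (a) follows from Lemma 3(a) by Riemann summation, since the summands are at most $C\min\{1,(N/k)^{2mj}\}$.

By (A1), $f\asymp\alpha^\gamma$ and $|f-\alpha^\gamma|\le\epsilon\alpha^\gamma+C_\epsilon$. With (4) and Lemma 4, this proves the upper bounds in (b). For the lower bound, note that $|\mathcal Fw|^2\le n\|w\|^2$. So at most a fraction $1/\pi$ of $\int|\mathcal Fw|^2$ comes from $|\omega|\le1/n$, and

$$v^T\Omega v\ge cn^{1-2d}\int|\omega|^{2m-2d}|\mathcal Fw|^2\ge cn^{1-2m}\|w\|^2\ge cn\,v^TGv.$$

Lemma 4 and (2) give $\operatorname{tr}M^j\Omega_0=\lambda^\gamma\{\operatorname{tr}M^{j-\gamma}S^\gamma+O(1)\}$. The trace statements in (c) follow from (a) and the comparison of $f$ with $\alpha^\gamma$, because $n^{2-2d}=o(J)$ on $\Lambda'$.

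The matrix $\Omega^{1/2}M^j\Omega^{1/2}$ has norm $O(J/N)$ and trace of order $J$, so its Frobenius norm is $O(JN^{-1/2})$. Lemma 2 gives $Z^TM^jZ=(1+o_p(1))\operatorname{tr}M^j\Omega$. Since $h^TM^jh\le\lambda h^TKh=o(J)$, part (c) follows.

For (d), choose $\phi_0$ with $\phi_0^{(m)}\in C_c^\infty(0,1)$ and $\|(\phi-\phi_0)^{(m)}\|_{L_2}\le\epsilon$. The matrix $M^2S^{-1}=\lambda KM$ is bounded by both $\lambda K$ and $\lambda^2K^2$. Lemma 3(b) gives $(\phi^TM^2S^{-1}\phi)^{1/2}\le\epsilon(n\lambda)^{1/2}+C_\epsilon\lambda n^{1/2}$. □

## 4. Proofs of the propositions

PROOF OF PROPOSITION 1. Each hat matrix has trace $\tau'=\tau+\vartheta$, where $\vartheta$ is zero or a ratio $x^TM^{j+1}x/x^TM^jx\in[0,1]$. Since $\operatorname{tr}M$ increases with $\lambda$ and is at least $cn$ at $\lambda_1$, we have $1-\tau'/n\ge c$ on $\Lambda$.

By Lemma 1(c), the random coefficient in $b_\lambda$ is w.h.p. bounded by a power of $n$. Treat that coefficient as a second index, and apply Lemma 2 given $x$. This yields $|e^TMb_\lambda|\le L\|b_\lambda\|$. The same lemma gives $\|Me\|^2=\|e\|^2-2\tau+\operatorname{tr}S^2+O(LN^{1/2})$. Hence, uniformly on $\Lambda$,

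$$\mathrm{RSS}=\|e\|^2-2\tau+\operatorname{tr}S^2+\|b_\lambda\|^2+o_p(N+\|b_\lambda\|^2).\tag{5}$$

So w.h.p. the $C_L$ criterion exceeds $\|e\|^2$ by a quantity of exact order $N+\|b_\lambda\|^2$. For GCV the excess is

$$\frac{\operatorname{tr}S^2-\tau^2/n+\|b_\lambda\|^2+o_p(N+\|b_\lambda\|^2)}{(1-\tau'/n)^2}.$$

Here $\operatorname{tr}S^2-\tau^2/n$ is the sum of squared deviations of the eigenvalues of $S$ from their mean. For some $c'>0$, those with $k\ge n/2$ are at most $1-2c'$, and those with $k\le cN$ are at least $1-c'$. The sum therefore has order $N$.

Comparing the criterion at its minimizer and at $\lambda_*$ proves the inequality. The claim about the variance estimate follows from (5). □

PROOF OF PROPOSITION 2. For partial regression, $b_\lambda=(I-\Pi)Mg-\Pi Me$, where $\Pi$ projects on $Mx$. By Lemma 2, w.h.p.

$$\|b_\lambda\|^2\le\|Mg\|^2+L^2.\tag{6}$$

Uniform approximation by polynomials gives $\sup_{\mathcal G}\|Mg\|^2=o(n)$ at $\lambda_2$. Proposition 1 now shows that $\hat N$ and $\tilde N$ are $o_p(n)$ and that both variance estimates are consistent. Choose $\Lambda'$ to contain $\hat\lambda$ and $\tilde\lambda$ w.h.p. We also have $\|U\|^2\le Cn$ w.h.p.

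*Step 1: $\hat\lambda$ nearly minimizes $\Psi$.* Put $\mathcal E(\lambda)=\Psi(\lambda)-\Psi(\tilde\lambda)$. For $\lambda\in\Lambda$ and $0<\lambda'\le\lambda$,

$$Q(\lambda)-Q(\lambda')\le\mathcal E(\lambda)+CN(\lambda').$$

For $\lambda'\in\Lambda$, this follows from $Q\le\Psi\le Q+CN$. For $\lambda'<\lambda_1$, it follows from $Q\le Cn$.

Write $\mu(v)=v/(1+v)$. For $v\ge0$,

$$\mu(v)^2(1+v)^{-\gamma}\le C\sum_{j\ge1}2^{-j\gamma}\{\mu(v)^2-\mu(2^{-j}v)^2\}.$$

To see this, keep the term $j=1$ when $v\le1$, and the term with $1/4<2^{-j}v\le1/2$ otherwise. Since $\gamma>\eta$, the last two displays imply

$$W\le C(\mathcal E+N).\tag{7}$$

The residual sum of squares for partial regression is $Q-\Delta$, where $\Delta=(x^TM^2U)^2/x^TM^2x$. Lemma 2, applied given $U$, yields $(Z^TM^2U)^2\le CL^2n\lambda^\gamma W$. Lemma 1(d) yields $(h^TM^2U)^2\le Cn\lambda W$. Thus $\Delta\le CL^2W/N$ on $\Lambda$ w.h.p.

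The partial regression criterion lies between $\Psi-C\Delta$ and $\Psi+C$. Consequently

$$\mathcal E(\hat\lambda)\le C+C\hat\Delta\le CL^2\{1+\mathcal E(\hat\lambda)/\hat N\}.$$

Hence $\mathcal E(\hat\lambda)\le L^3$ w.h.p., and (7) gives the bounds on $W$.

*Step 2: near minimizers are close together.* For general $g$, the expected criterion may be flat or have several minima. We show that the noise breaks such ties. The use of a statistically undetectable perturbation is in the spirit of Chatterjee (2019).

Set $p_k=k^{-2/3}(1+g_k^2)^{-1}1\{k\ge N_2\}$. For $0\le\theta\le1$, define $U_k(\theta)=(1+\theta p_k)^{1/2}U_k$. The Kullback–Leibler divergence of the law of $U(\theta)$ from that of $U$ is at most

$$\sum_k p_k^2(1+g_k^2)\le CN_2^{-1/3}\to0.\tag{8}$$

The criterion computed from $U(\theta)$ is $\Psi+\theta H$. Here $H=H_0$ for $C_L$ and $H=H_0/(1-\tau/n)^2$ for GCV, where

$$H_0(\lambda)=\sum_kp_k\,\mu(\lambda\rho_k)^2U_k^2.$$

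The variables $U_k^2/(1+g_k^2)$ are independent, with mean 1 and variance at most 2. By Chebyshev's inequality and a union bound, w.h.p. their average exceeds $1/2$ on every dyadic block in $[N_2,n]$, and $H_0\le4n^{1/3}$.

Fix $\epsilon>0$, and take $\lambda,\lambda'\in\Lambda'$ with $\lambda'\ge e^\epsilon\lambda$. Every term of $H_0$ is nondecreasing in $\lambda$. Using one block in $[N,4N]$, where $N=N(\lambda)$, we obtain on this event, for large $n$,

$$H(\lambda')-H(\lambda)\ge c_\epsilon N^{1/3}-C(N/n)n^{1/3}>2L^4.\tag{9}$$

Let $\mathcal N_\theta$ be the set of $\log\lambda$, $\lambda\in\Lambda'$, at which $\Psi+\theta H$ is within $L^3$ of its minimum over $\Lambda'$. Suppose that $\log\lambda\in\mathcal N_\theta$ and $\log\lambda'\in\mathcal N_{\theta'}$. Adding the two defining inequalities gives

$$(\theta'-\theta)\{H(\lambda')-H(\lambda)\}\le2L^3.$$

If $\theta'-\theta\ge1/L$, then (9) forces $\max\mathcal N_{\theta'}\le\min\mathcal N_\theta+\epsilon$.

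Call $\theta$ bad if $\mathcal N_\theta$ has diameter greater than $2\epsilon$. Along an increasing sequence of bad values spaced at least $1/L$ apart, $\max\mathcal N_\theta$ falls by at least $\epsilon$ at each step. Such a sequence has at most $1+2m\epsilon^{-1}\log n$ terms. The bad values therefore have Lebesgue measure $O(\log n/L)=o(1)$.

By Fubini's theorem, $\int_0^1P(\theta\text{ is bad})\,d\theta\to0$. By (8), the integrand differs from $P(0\text{ is bad})$ by $o(1)$, uniformly in $\theta$. So $P(0\text{ is bad})\to0$. Step 1 places both $\log\hat\lambda$ and $\log\tilde\lambda$ in $\mathcal N_0$ w.h.p., which completes the proof. □

PROOF OF PROPOSITION 3. Put $\tilde\sigma^2=1$ for $C_L$ and $\tilde\sigma^2=\tilde Q/(n-\tilde\tau)$ for GCV. In both cases $\tilde\sigma^2\to1$ in probability, and

$$\tilde\lambda\ \text{ minimizes }\ Q+2\tilde\sigma^2\tau\ \text{ over }\Lambda.\tag{10}$$

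For GCV, this holds because convexity gives $Q\ge\Psi(\tilde\lambda)(1-\tau/n)^2\ge\tilde Q-2\tilde\sigma^2(\tau-\tilde\tau)$.

We first check that $\tilde\lambda$ is an interior point w.h.p. It exceeds $\lambda_1$ because $\tilde N=o_p(n)$. For the other endpoint, pass to a subsequence along which $g_n\to g\in\mathcal G$ uniformly. Let $\psi$ be the projection on $\mathcal V$ of a fixed polynomial sufficiently close to $g$. Since $\mathcal G$ is regular, $\psi^TU\ge cn$ w.h.p. On $\mathcal V$ we have $(M^2S)^{-1}\le4(\lambda^{-2}G^2+\lambda K)$, so $\psi^T(M^2S)^{-1}\psi\le Cn\lambda^{-2}$. The Cauchy–Schwarz inequality gives $U^TM^2SU\ge cn\lambda^2$.

The derivative of the function in (10) with respect to $\log\lambda$ is thus

$$2U^TM^2SU-2\tilde\sigma^2\operatorname{tr}MS\ge cn\lambda^2-CN.$$

This is positive at $\lambda_2$ because $\delta<2m/(4m+1)$. Hence $\tilde\lambda<\lambda_2$ w.h.p.

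Let $F(u)$ be the value of $Q+2\tilde\sigma^2\tau$ at $\tilde\lambda e^{-u}$ minus its value at $\tilde\lambda$. Put $u_1=\log(\tilde\lambda/\lambda_1)$. Then $F(0)=F'(0)=0$, $F\ge0$ on $[0,u_1]$, and $F\ge-Cn$ beyond $u_1$. Since $dS/du=MS=-dM/du$,

$$F''+2F'=2\tilde\sigma^2\operatorname{tr}MS(I+2M)-6\,U^TM^3SU,\tag{11}$$

with the matrices evaluated at $\tilde\lambda e^{-u}$. The recursion for the beta function gives

$$c_{1,1}+2c_{2,1}=3\kappa_0c_{3,1}.\tag{12}$$

If $\gamma=1$, the proposition follows from (11) at $u=0$, the inequality $F''(0)\ge0$, Lemma 1(a) and (12).

Suppose that $\gamma<1$. Put $\chi(u)=(e^u-1)^{-\gamma}$ and $B_\gamma=\mathrm B(3+\gamma,1-\gamma)$. Euler's integral

$$\int_0^1s^{\gamma+2}(1-s)^{-\gamma}(1+sv)^{-4}\,ds=B_\gamma(1+v)^{-3-\gamma}$$

becomes, with $s=e^{-u}$,

$$\int_0^\infty\frac{(ve^{-u})^3}{(1+ve^{-u})^4}\,\chi(u)\,du=B_\gamma\frac{v^3}{(1+v)^{3+\gamma}}.\tag{13}$$

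Integrating (13) against $v^{\eta-1}dv$ shows that $c_{3,1}\int e^{\eta u}\chi(u)\,du=B_\gamma c_{3,\gamma}$.

Now integrate (11) against $\chi$. The trace is at most $C\tilde Ne^{\eta u}$, and $e^{\eta u}\chi(u)$ is integrable. Dominated convergence, (12) and (13) give

$$\int_0^\infty(F''+2F')\chi=6B_\gamma\bigl\{(\kappa_0+o_p(1))c_{3,\gamma}\tilde N-U^T\tilde M^3\tilde S^\gamma U\bigr\}.$$

On the other hand, $\chi$ is decreasing and convex, so $\chi''-2\chi'\ge0$. Integration by parts leaves no boundary terms, because $F=O(u^2)$ and $F'=O(u)$ at zero and both are bounded at infinity. Therefore

$$\int_0^\infty(F''+2F')\chi=\int_0^\infty F(\chi''-2\chi')\ge-Cne^{-\gamma u_1}=-Cn(\tilde N/n)^{2d}.$$

The last quantity is $o_p(\tilde N)$ since $d>1/2$. Comparing the two displays finishes the proof. □

## 5. Sharpness and rates for partial regression

Let $\phi_k$ be the natural spline whose vector of values is $n^{1/2}$ times the $k$th eigenvector of $K$, so that $\int(\phi_k^{(m)})^2=\rho_k$. We use the sampling inequality

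$$\int\phi^2\le C\Bigl\{n^{-1}\sum\phi(t_i)^2+n^{-2m}\int(\phi^{(m)})^2\Bigr\},\qquad\phi\in W_2^m$$

[Utreras (1988)]. With Lemma 3(a) and interpolation of Sobolev norms, it gives

$$\|\phi_k\|_{W_2^a}^2\le Ck^{2a},\qquad0\le a\le m.\tag{14}$$

In both proofs, $g^\circ$ denotes the center of $\mathcal G$.

PROOF OF THEOREM 2. We add to $g^\circ$ a signal with flat spectrum that is slightly too weak to be fitted. By Lemma 1(d),

$$R_n=\min_\Lambda(N+\|Mg^\circ\|^2)=o(n^{1/(2m+1)}).$$

Choose integers $k_n=o(n^{1/(2m+1)})$ with $k_n/R_n\to\infty$, and fix $0<\nu<\kappa_0-1$. Draw

$$g=g^\circ+(\nu/n)^{1/2}\sum_{k\le k_n}\xi_k'\phi_k,$$

where the $\xi_k'$ are standard normal and independent of each other and of $(z,e)$. By (14), $g\in\mathcal G$ w.h.p. The conclusions of Theorem 1 and Proposition 2, and the consistency of $\tilde\sigma$, hold for every sequence in $\mathcal G$. They therefore hold uniformly on $\mathcal G$, and so under this mixture.

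Now $U=g^\circ+\Sigma^{1/2}\xi$, where $\xi$ is standard normal, $\Sigma=I+\nu\Pi$, and $\Pi$ projects on the first $k_n$ eigenvectors. Lemma 2 gives

$$Q+2\tilde\sigma^2\tau-\xi^T\Sigma\xi=\|Mg^\circ\|^2+2\tau-\operatorname{tr}\Sigma(I-M^2)+o_p(N+\|Mg^\circ\|^2).$$

On $\Lambda'$, Lemma 1(a) gives $\operatorname{tr}(I-M^2)\sim(1+\eta)\tau$. Since $(1+\nu)(1+\eta)<2$, the right side is w.h.p. at least $cN$ there. At the point defining $R_n$, it is at most $CR_n$. By (10), $\tilde N=o_p(k_n)$.

Lemma 1(b) now gives $\operatorname{tr}(I-\Pi)\tilde M^2\Omega\tilde M^2\le Cnk_n^{1-2d}=o_p(\tilde J)$. Applying (3) with $B=\Omega^{1/2}M^2\Sigma^{1/2}$, we get $v_n\ge1+\nu-o_p(1)$. The coverage under the mixture is thus at most $2\Phi(q/\sqrt{1+\nu})-1+o(1)$. Let $\nu$ increase to $\kappa_0-1$. □

PROOF OF THEOREM 3. Put $N_*=n^{1/(2a+1)}$. Extend $g$ to the line and truncate its Fourier transform at $N_*$. This gives a function $\bar g$ with

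$$\|g-\bar g\|_{L_2}\le CN_*^{-a},\qquad\|(g-\bar g)'\|_{L_2}\le CN_*^{1-a},\qquad\|\bar g^{(m)}\|_{L_2}\le CN_*^{m-a}.$$

For any $\phi\in W_2^1$ we have $n^{-1/2}\|\phi\|\le\|\phi\|_{L_2}+n^{-1}\|\phi'\|_{L_2}$. Together with $M^2\le\lambda K$, this gives $\|M_*g\|^2\le CnN_*^{-2a}=CN_*$. By (6) and Proposition 1, $\hat N\le CN_*$ w.h.p. Lemma 1(c) then gives $\hat s_1^2\le C/\hat J\le Cr_n^2$ w.h.p., and Theorem 1 bounds the error.

For the lower bound, draw $g=g^\circ+n^{-1/2}\sum_k\nu_k^{1/2}\xi_k'\phi_k$, where

$$\nu_k=\epsilon(N_*/k)^{a+d}\,1\{k\le N_*\}.$$

Since $a-d>-1$, (14) gives $E\|g-g^\circ\|_{W_2^a}^2\le C\epsilon$. Choose $\epsilon\le1$ so that $P(g\notin\mathcal G)\le1/8$.

Given $x$, the coordinates $y_k$ are now independent $N(\beta x_k+g_k^\circ,1+\nu_k)$ variables. We have $\operatorname{Var}x_k\le Cnk^{-2d}$, by Lemma 1(b) for $k>m$ and by (A1) for $k\le m$. Also $\sum k^{2m}h_k^2\le Cn$. Since $2d-1<a+d\le2m$,

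$$E\sum_k\frac{x_k^2}{1+\nu_k}\le\epsilon^{-1}\sum_k\min\{1,(k/N_*)^{a+d}\}\,Ex_k^2\le C\epsilon^{-1}nN_*^{1-2d}=C\epsilon^{-1}r_n^{-2}.$$

The Kullback–Leibler divergence between the mixture laws of $(x,y)$ at $\beta=0$ and $\beta=2cr_n$ is therefore at most $Cc^2/\epsilon$. For small $c$, their total variation distance is at most $1/4$. Under one of them, $\check\beta$ then errs by at least $cr_n$ with probability at least $3/8$. Removing the event $g\notin\mathcal G$ leaves $1/4$. □

## 6. Proofs for the two-stage and partial spline estimators

PROOF OF THEOREM 4. At any common $\lambda$, we have $\hat\beta_0=(x^TM^2x/x^TM^3x)\hat\beta_1$. By Lemma 1(c), uniformly on $\Lambda'$,

$$\frac{x^TM^2x}{x^TM^3x}\to\frac{c_{2-\gamma,\gamma}}{c_{3-\gamma,\gamma}}=\frac2{2-\gamma+\eta}=\frac{4m}{4m+1-2d}\quad\text{in probability.}\tag{15}$$

Take $N_*=n^{1/(2d)}=o(n)$, so that $n\lambda_*^\gamma=1$. By Lemmas 1 and 2, w.h.p., for all $\lambda\in\Lambda$ with $N\le CN_*$,

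$$|\hat\beta_1-\beta|\le\frac{\|Mg\|+L}{\|Mx\|}\le C\,\frac{(n\lambda)^{1/2}+L}{(n\lambda^\gamma N)^{1/2}}\le CLN^{-1/2}.\tag{16}$$

In particular, $\hat\beta_0$ is bounded at $\lambda_*$ w.h.p., and then $\|b_{\lambda_*}\|^2\le C(n\lambda_*+J_*)\le CN_*$. Proposition 1 gives $\hat N\le CN_*$ w.h.p., so (15) and (16) apply at $\hat\lambda$. □

The same conclusion holds for the narrower search interval of Chen and Shiau (1994). Either that interval contains $\lambda_*$ and the proof is unchanged, or all its points satisfy $N\le N_*$.

PROOF OF THEOREM 5. Put $\psi=Kg$. Lemma 3(b) gives $\|\psi\|^2\le Cn$. Also, $\psi^TG\psi=g^TKg\ge n^{2m}\|Dg\|^2\ge cn$. By Lemma 1(b), $x^T\psi/n$ is normal with bounded mean and with variance bounded away from zero and infinity. Since $Mg=\lambda S\psi$ and $\|Mx\|=o_p(n^{1/2})$,

$$x^TMg=n\lambda\{x^T\psi/n+o_p(1)\}$$

uniformly on $\Lambda$. By Lemma 2, $|x^TMe|\le L\|Mx\|$ on $\Lambda$ w.h.p.

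Put $\ell_\lambda=n\lambda J^{-1/2}$, so that $\ell_\lambda^2=nN^{2d-1-4m}$. The preceding bounds and Lemma 1(c) give $\|b_\lambda\|=O_p(\ell_\lambda+L)$. Take $N_*=n^{1/(4m+2-2d)}$, for which $\ell_{\lambda_*}^2=N_*$. By Proposition 1, $\hat N=O_p(N_*)$ and $\hat\sigma\to1$ in probability.

It follows that $\ell_{\hat\lambda}N_*^{-1/2}$ is bounded away from zero in probability. Hence

$$|T_2|\ge\hat\sigma^{-1}\bigl(|x^T\hat Mg|/\|\hat Mx\|-L\bigr)\to\infty.$$

For the same reason, $|\hat\beta_2-\beta|$ has the order of $n\hat\lambda/\hat J=\hat N^{2d-1-2m}$ in probability. This proves the second assertion. □

## 7. Proofs of Lemmas 2, 3 and 4

PROOF OF LEMMA 2. At a fixed index, the tail bounds for Gaussian linear and quadratic forms show that each of the first two inequalities fails with probability at most $2e^{-cL}$. Take a union bound over a net of mesh $n^{-C}$, which has polynomially many points. For $C$ large, the Lipschitz bounds extend the inequalities to the box on the event $\|\xi\|\le n$.

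For (3), apply the first inequality to $B^Tw$. This gives $\|w\|^2+2w^TB\xi\ge-L^2\|B\|^2$. Then apply the second to $B^TB$, using $\|B^TB\|_F\le\|B\|\,\|B\|_F$. □

PROOF OF LEMMA 3. The nonzero eigenvalues of $n^{-2m}K$ are the generalized eigenvalues of the pair $(DD^T,R)$. These two matrices are principal submatrices of the $n\times n$ circulants with symbols $|1-e^{i\omega}|^{2m}$ and $r$. Let $\rho_k^\circ$ be the increasing rearrangement of the numbers $n^{2m}/\alpha(2\pi j/n)$, $0\le j<n$. The minimax principle gives $\rho^\circ_{k-m}\le\rho_k\le\rho_k^\circ$.

Since $\alpha(\omega)\asymp\omega^{-2m}$ on $[-\pi,\pi]$, with ratio tending to 1 at zero, this proves (a) except for the lower bound at $k=m+1$. For that bound, recover $w$ from $v=D^Tw$ by $m$ partial summations. Then $\|w\|\le n^m\|v\|$, and (4) gives $\rho_{m+1}\ge1$.

For (b), the support of $D\phi$ is at distance at least $cn$ from both ends, and the Fourier coefficients of $1/r$ decay exponentially. Convolving $D\phi$ with these coefficients therefore solves $Rw=D\phi$ up to an exponentially small error. As $R^{-1}$ is bounded, $D^TR^{-1}D\phi$ equals, up to sign, a shift and such an error, their convolution with the $2m$th differences of $\phi$. This has norm $O(n^{1/2-2m})$. □

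PROOF OF LEMMA 4. If $\gamma=1$, then $\Omega_0=G$ by (4). Suppose that $\gamma<1$. The first assertion is a form of the operator inequality of Hansen (1980). We give a direct argument that also bounds the trace.

Let $\mathcal A$ be the operator on $\ell_2(\mathbb Z)$ with symbol $n^{-2m}\alpha$, and let $P_{\mathcal V}$ be the projection on $\mathcal V$. For $s>0$, define on $\mathcal V$

$$E_s=P_{\mathcal V}(s+\mathcal A)^{-1}P_{\mathcal V}-(s+G)^{-1}.$$

The quadratic forms of the two terms at $v\in\mathcal V$ are maxima of $2\langle v,u\rangle-s\|u\|^2-\|\mathcal A^{1/2}u\|^2$. The first maximum is over the whole form domain of $\mathcal A$. By (4), the second is over $u\in\mathcal V$. Thus $E_s\ge0$, and $E_s$ annihilates $(s+\mathcal A)u$ whenever $u$ and $\mathcal Au$ both lie in $\mathcal V$.

This condition holds when $\mathcal Fu=|1-e^{i\omega}|^{2m}\mathcal Fw$ for some $w\in\mathcal V$ supported on $\{m+1,\dots,n-m\}$, since $\mathcal Au$ then has transform $n^{-2m}r\,\mathcal Fw$. Such $u$ form a subspace of dimension $n-3m$. Hence $E_s$ has rank at most $2m$.

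The formula $v^\gamma=C_\gamma\int_0^\infty s^\gamma\{s^{-1}-(s+v)^{-1}\}\,ds$ gives

$$G^\gamma-\Omega_0=C_\gamma\int_0^\infty s^\gamma E_s\,ds\ge0.$$

On $\mathcal V$ we have $E_s\le s^{-1}G(s+G)^{-1}$ and $M=\lambda(\lambda+G)^{-1}$. So $\|M^{1/2}E_sM^{1/2}\|\le\min(s^{-1},\lambda s^{-2})$, and

$$\operatorname{tr}M(G^\gamma-\Omega_0)\le2mC_\gamma\int_0^\infty s^\gamma\min(s^{-1},\lambda s^{-2})\,ds\le C\lambda^\gamma.\qquad\square$$
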